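# On Conformant Planning and Model-Checking of ∀\*∃\* Invariants: A Trichotomy for Fixed Symbolic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Beutner and Finkbeiner reduce model-checking of $\exists^*\forall^*$ HyperLTL reachability properties to conformant planning, and back. We determine when a cheaper target would do. We fix a finite system whose entire state is visible to formulas, as in their symbolic model. The input is a formula $\exists^*\forall^*.\,\Diamond\neg\theta$ with propositional $\theta$, that is, a negated $\forall^*\exists^*$ invariant. For every such system with at least two paths, the problem is $\Sigma_2^p$-complete, $\Sigma_4^p$-complete, or EXPSPACE-complete, and a decidable condition on the transition graph tells which. The worst-case length of shortest plans in their encoding is, respectively, at most quadratic, exponential, or doubly exponential in the number of quantifiers. Thus, either QBF with four quantifier blocks can replace conformant planning, or the problem is as hard as conformant planning and has no polynomial-time reduction to classical planning. The latter already happens for a system with one Boolean variable that cannot be true twice in a row.

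## 1 Introduction

This paper asks how much of the power of conformant planning is needed to verify a hyperproperty. We answer the question for invariants, one system at a time.

**Conformant Planning and Hyperproperties.** A conformant plan is a single sequence of actions that reaches the goal however non-determinism is resolved. Beutner and Finkbeiner [1] translate HyperLTL model-checking into the search for such a plan. The plan spells out the existentially quantified paths, and non-deterministic effects explore the universally quantified ones. They also give a translation in the opposite direction. They point out that the formulas of practical interest are mostly invariants $\forall^*\exists^*.\,\Box\theta$ with propositional $\theta$, such as non-inference. Their encoding applies to the negation, which has the form

$$\varphi=\exists\pi_1\dots\exists\pi_n.\,\forall\pi_{n+1}\dots\forall\pi_{n+m}.\ \Diamond\neg\theta. \tag{1}$$

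**Fixing the System.** The encoding is polynomial in the system and exponential in the number $q=n+m$ of quantifiers. Its target, in symbolic form, is EXPSPACE-complete [7]. One might hope that simple systems admit a cheaper target, such as classical planning or fully observable non-deterministic (FOND) planning.

To test this hope, we fix the system and let only the formula (1) vary. Such a formula has few means. It cannot refer to the next position, single out the initial position, or impose a lasting constraint on the existential paths. Any memory that a hardness proof needs must come from the system.

**Three Levels.** We show that exactly three behaviors occur among systems with visible state and at least two paths (Theorem 1). Small systems with initial location $0$ exhibit all of them:

| Edges | Model-checking | Shortest plans, worst case |
|---|---|---|
| all four edges on $\{0,1\}$ | $\Sigma_2^p$-complete | bounded |
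| the same, plus $0\to2$, $1\to2$, $2\to2$ | $\Sigma_4^p$-complete | $2^{\Theta(q)}$ |
| the previous system without $1\to2$ | EXPSPACE-complete | $2^{2^{\Theta(q)}}$ |
| $0\to0$, $0\to1$, $1\to0$ | EXPSPACE-complete | $2^{2^{\Theta(q)}}$ |

The top level is reached exactly when the system has uncountably many paths and some self-composition contains two reachable cycles such that the first can reach the second, but not in one step.

**Limits of Both Reductions.** For the last system in the table, the target of the reduction in [1] cannot be weakened to classical planning. Conversely, every conformant STRIPS problem reduces in polynomial time to a formula (1) over this one system. Below the top level, a QBF with four quantifier blocks suffices (Corollary 3).

**Scope.** The lower bounds require that the propositions identify the current location. This holds for every symbolic system in the sense of [1], whose state variables are its propositions. The upper bounds hold for arbitrary labelings. The appendices contain full proofs.

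## 2 Related Work

**Hyperproperty Model-Checking.** With unrestricted LTL bodies, one quantifier alternation is EXPSPACE-complete in the formula [6, 14]. The lower bound comes from quantified propositional temporal logic [16] and uses nested temporal operators. The closest result to ours is by Mascle and Zimmermann [11]. They show that model-checking a fixed five-state structure is TOWER-complete for formulas of temporal depth one. Their formulas have unboundedly many alternations and Boolean combinations of temporal subformulas, and their structure is designed for the reduction. We allow one alternation and one temporal operator, and classify all systems with visible state. Their traces $l^*\#r^\omega$ are a prototype of the switches in Section 6.

Bonakdarpour and Finkbeiner [4] study tree-shaped and acyclic systems as part of the input. Satisfiability of invariants and of depth-one formulas is studied in [3, 11, 13]. We know of no earlier classification of fixed systems for HyperLTL.

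**Hyperproperties and Planning.** The FOND encoding of [2] is sound but incomplete, while the conformant encoding of [1] is exact. Our lower bounds concern all polynomial-time reductions. We use that plan existence is in PSPACE for classical STRIPS planning [5], is in EXPTIME for FOND planning [15], and is EXPSPACE-complete for propositional conformant planning [7, 15].

**Automata and Constraints.** Letting a non-deterministic automaton guess an error in a computation goes back to Meyer and Stockmeyer [12]. Our two hardness constructions face the obstacles known from partially ordered automata [10] and from automata in which every state is initial and final [9]. The additional difficulty here is that the automaton must be carved out of the powers of an arbitrary given graph. Indexing the coordinates of a power by all relevant objects is an idea borrowed from constraint satisfaction [8].

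## 3 Preliminaries

### 3.1 Systems

A *system* $\mathcal T$ is a finite directed graph on a set $V$ of *locations*, with an initial location $r$. Every location is reachable from $r$ and has a successor. A *path* is an infinite walk from $r$. Locations carry sets of atomic propositions, and distinct locations carry distinct sets.

The self-composition $\mathcal T^k$ has vertex set $V^k$ and moves all coordinates simultaneously. We write $u\to^\ell v$ if there is a walk with $\ell$ edges from $u$ to $v$. A location or tuple is *cyclic* if it lies on a closed walk. A *cycle* of $\mathcal T^k$ is the vertex set of a closed walk that is reachable from $r^k$.

### 3.2 Formulas and Plans

In (1), $\theta$ is a Boolean formula over the propositions of the $n+m$ paths. We view it as a relation between $V^n$ and $V^m$. Then $\mathcal T\models\varphi$ iff there is a path $x$ of $\mathcal T^n$ such that every path $y$ of $\mathcal T^m$ violates $\theta(x(t),y(t))$ at some time $t$. The problem $\mathrm{MC}(\mathcal T)$ asks, given $\varphi$, whether $\mathcal T\models\varphi$. Hardness refers to polynomial-time many-one reductions.

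We say that the *planner* chooses $x$ and the *environment* chooses $y$. A *prefix* of length $N$ is a walk $x(0),\dots,x(N-1)$ from $r^n$. A *reply* is a walk $y(0),\dots,y(N-1)$ from $r^m$ such that $\theta(x(t),y(t))$ holds for all $t<N$. A prefix *wins* if it has no reply. By König's lemma, $\mathcal T\models\varphi$ iff some prefix wins.

In the explicit-state encoding $\mathcal P_{\mathcal T,\varphi}$ of [1], a plan with $N$ actions is conformant iff the prefix of length $N$ that it generates wins. Let $\mathrm{len}_{\mathcal T}(q)$ be the maximum length of a shortest winning prefix, taken over the formulas (1) with at most $q$ quantifiers that hold in $\mathcal T$.

### 3.3 Phases

The powers of the edge relation are eventually periodic. We can therefore fix $P\ge2$ with the following property, which also holds in every $\mathcal T^k$.

**(F1)** For $\ell\ge P-1$, the relation $\to^\ell$ depends only on $\ell \bmod P$.

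In particular, $v\to^Pv$ for cyclic $v$. Let $R_t$ be the set of locations reachable from $r$ in exactly $t$ steps. For $t\in\mathbb Z$, let $L_t=R_{t'}$, where $t'\ge P$ and $t'\equiv t \pmod P$. Let $C_t$ be the set of cyclic locations in $L_t$. Let $p$ be the least period of $t\mapsto L_t$; it divides $P$. Applying the pigeonhole principle to every $P$th position of a long walk gives:

**(F2)** For every $v\in L_t$ there are $c,c'\in C_t$ with $c\to^Pv\to^Pc'$.

A walk $y:\mathbb Z\to V^k$ is *in phase* if $y(t)\in L_t^k$ for all $t$. Shifting it by a multiple of $p$ keeps it in phase. Every cycle is traversed by a periodic walk that is in phase. A *loop* is a $P$-periodic in-phase walk of $\mathcal T$. The values of the loops at time $t$ are exactly the elements of $C_t$.

## 4 Classifying Systems

**Definition 1.** For cycles $A,B$ of $\mathcal T^k$, let $\mathrm{dist}(A,B)$ be the least $\ell\ge1$ such that $a\to^\ell b$ for some $a\in A$ and $b\in B$, or $\infty$ if there is none. Let $\Delta(\mathcal T)$ be the set of these distances, over all $k$. A *gap* is a pair of cycles with $2\le\mathrm{dist}(A,B)<\infty$. The system is *branching* if some location $z$ has distinct successors $u_0,u_1$ that can both reach $z$.

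We always have $1\in\Delta(\mathcal T)$. Branching systems are those with uncountably many paths. For a branching system we fix $z,u_0,u_1$ and a number $j_0$ with $z\in C_{j_0-1}$. By (F1), $u_0\to^{P-1}z$ and $u_1\to^{P-1}z$.

**Theorem 1 (Trichotomy).** *Let $\mathcal T$ be a system with at least two paths. Exactly one of the following cases applies, and it is decidable which.*

1. *$\mathcal T$ is not branching, or $\Delta(\mathcal T)=\{1\}$. Then $\mathrm{MC}(\mathcal T)$ is $\Sigma_2^p$-complete and $\mathrm{len}_{\mathcal T}(q)=O(q^2)$.*
2. *$\mathcal T$ is branching and $\Delta(\mathcal T)=\{1,\infty\}$. Then $\mathrm{MC}(\mathcal T)$ is $\Sigma_4^p$-complete and $\mathrm{len}_{\mathcal T}(q)=2^{\Theta(q)}$.*
3. *$\mathcal T$ is branching and has a gap. Then $\mathrm{MC}(\mathcal T)$ is EXPSPACE-complete and $\mathrm{len}_{\mathcal T}(q)=2^{2^{\Theta(q)}}$.*

If $\mathcal T$ has a single path, it suffices to evaluate $\theta$ at constantly many positions. Section 5 proves the upper bounds and the lower bounds of cases 1 and 2. Section 6 proves the lower bounds of case 3.

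Decidability follows from two tests on $\mathcal T$ itself. Call $i$ a *shortcut phase* if, for all $u\in C_i$ and all cyclic $v$, the relation $u\to^{P+1}v$ implies $u\to v$.

**Lemma 2.** *(a) $\mathcal T$ has no gap iff it has a shortcut phase. (b) $\infty\notin\Delta(\mathcal T)$ iff $u\to^Pv$ for all $u,v\in L_0$.*

The proof is in Appendix A. For the last system in the table, $1\to^{P+1}1$ holds but $1\to1$ does not, so there is a gap. In the notation of [1], this system has one variable $x$ and the two directions $(\mathit{true},\emptyset,\{x\})$ and $(\neg x,\{x\},\emptyset)$.

**Corollary 3.** *In cases 1 and 2, $\mathrm{MC}(\mathcal T)$ reduces in polynomial time to QBF with four quantifier blocks. In case 3:*

- *(a) Conformant STRIPS planning reduces in polynomial time to $\mathrm{MC}(\mathcal T)$.*
- *(b) $\mathrm{MC}(\mathcal T)$ has no polynomial-time reduction to classical STRIPS planning or to QBF. It has none to FOND planning unless $\mathrm{EXPTIME}=\mathrm{EXPSPACE}$.*
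- *(c) Every sound and complete explicit-state encoding into conformant planning whose shortest plans are no shorter than those of $\mathcal P_{\mathcal T,\varphi}$ needs $2^{\Omega(q)}$ states in the worst case.*

*Proof.* QBF with $k$ blocks, starting with $\exists$, is $\Sigma_k^p$-complete [17]. Part (a) holds because conformant planning is in EXPSPACE. Part (b) follows from the bounds in Section 2 and the space hierarchy theorem. For (c), a solvable problem with $N$ states has a conformant plan of length less than $2^N$, since a shortest plan repeats no belief state. ∎

## 5 Model-Checking without Conformant Planning

**Theorem 4 (Upper Bounds).** *For every system, $\mathrm{MC}(\mathcal T)\in\mathrm{EXPSPACE}$ and $\mathrm{len}_{\mathcal T}(q)\le2^{2^{O(q)}}$. If $\mathcal T$ has no gap, these bounds improve to $\Sigma_4^p$ and $2^{O(q)}$. If $\mathcal T$ is not branching or $\Delta(\mathcal T)=\{1\}$, they improve to $\Sigma_2^p$ and $O(q^2)$.*

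*Proof sketch.* We cut walks into blocks of length $P$, with the cuts at a shortcut phase. Blocks that can be repeated are then preordered, and a walk changes its equivalence class only $O(q)$ times. During a long stay in one class, the planner may as well play every block of that class many times. The environment survives this only if one of its own classes answers all these blocks. Describing the plan and the reply takes two quantifier blocks, and the condition on classes takes two more. Appendix B gives the proof. ∎

**Theorem 5 (Lower Bounds).** *If $\mathcal T$ has at least two paths, $\mathrm{MC}(\mathcal T)$ is $\Sigma_2^p$-hard. If $\mathcal T$ is branching and $\infty\in\Delta(\mathcal T)$, it is $\Sigma_4^p$-hard and $\mathrm{len}_{\mathcal T}(q)\ge2^{\Omega(q)}$.*

*Proof sketch.* Two cycles at infinite distance let both sides store bits that can never change. These give the outer two quantifiers. Branching lets the planner try all values of further bits, and the environment can answer each attempt separately. These give the inner two. Appendix B gives the proof. ∎

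## 6 Exponential Space on a Fixed System

In this section, $\mathcal T$ is branching and $(A,B)$ is a gap in $\mathcal T^k$. The planner will spell a computation, and the environment will survive by finding an error in it.

### 6.1 Forbidden Patterns

**Definition 2.** A *pattern system* of width $s$ has the alphabet $\Gamma=\{0,1\}^s$, two distinct letters $\vdash$ and $\dashv$, and sets $U_i,M_i,W_i\subseteq\Gamma$ for $i\in\{0,1\}^s$. The three families are given by Boolean formulas in $i$ and the letter. We require that $U_i\cap W_i=\emptyset$, and that ${\vdash}\in U_i$ iff ${\vdash}\in M_i$. A word is *valid* if it starts with $\vdash$, ends with $\dashv$, and has no factor in any $U_iM_i^*W_i$.

**Lemma 6.** *Deciding whether a pattern system has a valid word is EXPSPACE-hard. There are pattern systems of width $O(e)$ whose shortest valid word has length at least $2^{2^e}$.*

This is the usual error-guessing argument [12]; see Appendix C.

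### 6.2 Switches and Signals

A *switch* is a tuple of constantly many copies of $\mathcal T$, together with a *domain* of tuples and a map from this domain to the *values* $\{0,*,1\}$. We construct switches below.

The environment owns $2s+2$ switches. Two of them, $g_1$ and $g_2$, record progress through a forbidden pattern. The *stage* is $0,1,2,3,4$ if their values are

$$(0,0),\quad(*,0),\quad(1,0),\quad(1,*),\quad(1,1),$$

respectively, and is undefined otherwise. The other switches form a *register* of $s$ pairs. It *holds* $i$ if its $j$th pair has the values $(i_j,1-i_j)$ for all $j$.

Every tuple of the planner will be decoded as a *signal*: $\mathsf{off}$, $\mathsf{idle}$, $\mathsf{blank}$, $\mathsf{near}(\gamma)$ or $\mathsf{at}(\gamma)$, where $\gamma\in\Gamma$. Signals of the last three kinds are *checks*.

**Definition 3.** The formula $\theta$ is the conjunction of the following rules.

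1. Unless the signal is $\mathsf{off}$, all switches of the environment are in their domain.
2. At a check, the stage is defined. In stages 1, 2 and 3, the register holds some $i$.
3. At a check, stage 1 requires a signal $\mathsf{near}(\gamma)$ or $\mathsf{at}(\gamma)$ with $\gamma\in U_i$. Stage 3 requires such a signal with $\gamma\in W_i$.
4. Under $\mathsf{at}(\gamma)$, stage 2 requires $\gamma\in M_i$.
5. Under $\mathsf{at}(\vdash)$, the stage is at most 2. Under $\mathsf{at}(\dashv)$, it is at least 3.

Nothing forces the planner to send sensible signals. It may restart, skip steps, or send $\dashv$ before $\vdash$. How we deal with this depends on whether $B$ can reach $A$.

### 6.3 Recurrent Gaps

Suppose that $\mathrm{dist}(B,A)<\infty$. Then $A$ and $B$ lie in one strongly connected component $S$ of $\mathcal T^k$. Let $S_t$ denote its cyclic classes, with $t$ taken modulo the period of $S$, which divides $P$. A *track* is a $P$-periodic walk $\sigma$ with $\sigma(t)\in S_t$ for all $t$. Every element of $S_t$ is the value of some track at time $t$.

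**Switches.** A switch has one *part*, a vertex of $\mathcal T^k$, for every pair $(\sigma_0,\sigma_1)$ of tracks. For $b\in\{0,1\}$, let

$$Z_b(t)=\big(\sigma_b(t)\big)_{(\sigma_0,\sigma_1)}.$$

All tuples are in the domain. The tuples $Z_b(t)$ have value $b$, and all others have value $*$. Since the parts range over all pairs of tracks, we have:

**(†)** If $Z_b(t)\to^\ell Z_{1-b}(t')$, then $u\to^\ell v$ for all $u\in S_t$ and $v\in S_{t'}$.

Both $A$ and $B$ meet every cyclic class, and there is no edge from $A$ to $B$. So (†) rules out $Z_b(t)\to Z_{1-b}(t')$. In particular, no tuple receives two values. Moreover, whenever the planner flips a switch, (†) gives the environment time to do anything it likes.

**Signals.** The planner owns $s$ *letter switches* and $H=2P+1$ *depth switches*. Its tuple is *readable* if:

- all parts of all its switches lie in one class $S_c$;
- the depth switches read $1^h0^{H-h}$ or $1^h{*}0^{H-h-1}$ for some $h$, the *depth*; and
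- if $h>0$, the letter switches read a letter $\gamma\in\{0,1\}^s$.

An unreadable tuple signals $\mathsf{off}$. A readable tuple signals $\mathsf{blank}$ if $h=0$, $\mathsf{near}(\gamma)$ if $0<h<H$, and $\mathsf{at}(\gamma)$ if $h=H$.

### 6.4 Transient Gaps

Suppose that $\mathrm{dist}(B,A)=\infty$. Now the planner may be able to send letters only at one phase modulo $p$. We therefore stretch the gap over $p$ steps.

**Switches.** A vertex of $\mathcal T^k$ has *level* 0 if it is in $A$, level 2 if it has no predecessor in $A$, and level 1 otherwise. All of $B$ has level 2, and no edge leads from level 0 to level 2. A switch has $p$ parts, each a vertex of $\mathcal T^k$. Its domain consists of the tuples whose levels read $2^h0^{p-h}$ or $2^h1\,0^{p-h-1}$ for some $h$.

Let $A'$ be the diagonal cycle $\{(a,\dots,a):a\in A\}$. Starting from $A'$, move the parts one after another along a shortest walk from $A$ to $B$, while the other parts circulate in $A$ or $B$. This stays in the domain and leads to a cycle $B'\subseteq B^p$.

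Let $\delta(y)$ be the length of a shortest walk from $A'$ to $y$ inside the domain, with $\delta=0$ on $A'$. Along such a walk, the number of parts at level 2 is still zero after one step, and it grows by at most one per step. Hence $\delta>p$ on $B'$. The value of $y$ is $0$ if $\delta(y)=0$, is $*$ if $1\le\delta(y)\le p$, and is $1$ otherwise.

**Signals.** The planner owns:

- a *clock*, with one copy of $\mathcal T$ for every loop;
- a *guard*, which is one copy of $\mathcal T^k$; and
- $s$ *groups* of $P/p$ copies each.

The clock *shows* the set of locations that its copies occupy. The groups show the letter $\gamma$ whose $j$th bit is the parity of the number of copies of group $j$ at $u_1$.

The signal is $\mathsf{off}$ if the clock shows none of the sets $C_t$. It is $\mathsf{at}(\gamma)$ if the clock shows $C_{j_0}$ and

$$\gamma={\vdash}\iff A\text{ is reachable from the guard.}$$

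In all other cases it is $\mathsf{idle}$.

### 6.5 Soundness and Completeness

In both constructions there are $O(s)$ quantifiers. Every test on a single switch, group, clock or guard involves constantly many propositions. Substituting these tests into the formulas for $U,M,W$ yields $\theta$ in polynomial time.

**Theorem 7 (Soundness and Completeness).** *Let $\varphi$ be the formula (1) constructed from a pattern system. If there is a valid word, then $\mathcal T\models\varphi$. If a prefix of length $N$ wins, then there is a valid word of length at most $N$.*

*Proof sketch.* If the planner spells a valid word, the environment can get from stage at most 2 to stage at least 3 only by reading a forbidden pattern, and there is none. Conversely, suppose that no short valid word exists. For a recurrent gap, a planner that moves quickly frees the environment by (†). A planner that moves slowly leaves it time to cross a forbidden pattern, in either direction. For a transient gap, the guard prevents restarts, and the clock keeps checks at least $p$ steps apart. Appendix C gives the proof. ∎

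Lemma 6 and Theorem 7 give both lower bounds of case 3. This completes the proof of Theorem 1.

## 7 Conclusion and Future Work

For negated invariants on a fixed system with visible state, the reduction to conformant planning admits only one kind of improvement in complexity. Either the problem lies within the fourth level of the polynomial hierarchy, or it is as hard as conformant planning. Unless that hierarchy equals PSPACE, no such system yields a PSPACE-complete problem.

Our reduction from planning passes through Turing machines and is not intended as a practical encoding. We also leave open the classification for systems with hidden state. Theorem 4 applies to their graphs, but a gap that the labels do not reveal need not cause hardness.

## A Proofs for Section 4

**Lemma 8.** *Let $\sigma,\tau$ be $P$-periodic walks of $\mathcal T$. If $\sigma(t)\to^\ell\sigma(t')$ and $\sigma(t)\to^\ell\tau(t')$ for some $\ell\ge1$, then $\sigma(0)\to^P\tau(0)$.*

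*Proof.* Let $e=\ell+t-t'$. The first walk, continued along $\sigma$, gives a closed walk at $\sigma(t)$ of length congruent to $e$ modulo $P$. The second walk, extended along $\sigma$ and $\tau$, gives a walk from $\sigma(0)$ through $\sigma(t)$ to $\tau(0)$, also of length congruent to $e$. Insert $P-1$ rounds of the closed walk. The length becomes a positive multiple of $P$, and (F1) applies. ∎

**Proof of Lemma 2(a).** Let $i$ be a shortcut phase, and let $\mathrm{dist}(A,B)<\infty$. Choose $a\in A\cap L_i^k$. Walk from $a$ to $B$, and continue in $B$ until the length exceeds $P$ and is congruent to $1$ modulo $P$. Call the endpoint $b$. The shortcut property applies in every coordinate, so $a\to b$.

Conversely, suppose that there is no gap. Let $\Lambda$ be the set of pairs $(\sigma,\tau)$ of loops with $\sigma(0)\to^P\tau(0)$. Put

$$\alpha(t)=(\sigma(t))_{(\sigma,\tau)\in\Lambda},\qquad\beta(t)=(\tau(t))_{(\sigma,\tau)\in\Lambda}.$$

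These walks traverse cycles at distance at most $P$. Hence $\alpha(t)\to\beta(t')$ for some $t,t'$. We show that $t$ is a shortcut phase.

Let $u\in C_t$, let $v$ be cyclic, and let $u\to^{P+1}v$. Choose a loop $\sigma$ with $\sigma(t)=u$ and a $P$-periodic walk $\tau$ with $\tau(t')=v$. Since $(\sigma,\sigma)\in\Lambda$, we have $\sigma(t)\to\sigma(t')$, and so $\sigma(t)\to^{P+1}\sigma(t')$. Lemma 8 gives $\sigma(0)\to^P\tau(0)$. Thus $\tau$ is a loop and $(\sigma,\tau)\in\Lambda$, which yields $u\to v$. ∎

**Proof of Lemma 2(b).** Every cycle of $\mathcal T^k$ meets $L_0^k$, so the condition makes all distances finite. Conversely, suppose that all distances are finite, and let $\sigma,\tau$ be loops. The cycle of $\mathcal T^2$ traversed by $(\sigma,\sigma)$ can reach the one traversed by $(\sigma,\tau)$. This is the hypothesis of Lemma 8, so $\sigma(0)\to^P\tau(0)$. The condition therefore holds on $C_0$. By (F2) and (F1), it holds on $L_0$. ∎

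## B Proofs for Section 5

### B.1 Proof of Theorem 4

**The General Bound.** Track the planner's current tuple and the set of endpoints of replies. There are at most $|V|^n2^{|V|^m}$ such pairs, and a shortest winning prefix repeats none. Searching them non-deterministically takes exponential space.

**Blocks.** Fix $t^*>P$. If there is a shortcut phase $i_0$, choose $t^*\equiv i_0+1\pmod P$. An *initial block* of $\mathcal T^k$ is a walk of $t^*$ tuples from $r^k$. An *ordinary block* is a walk of $P$ tuples that starts in $L_{t^*}^k$. Every block ends in $L_{t^*-1}^k$.

Write $b\triangleright b'$ if $b'$ is ordinary and the last tuple of $b$ has an edge to the first tuple of $b'$. Write $\leadsto$ for the reflexive transitive closure of $\triangleright$. Blocks $g$ of $\mathcal T^n$ and $h$ of $\mathcal T^m$ *match* if they are of the same kind and $\theta$ holds at all their positions. Blocks have linear size, and all three relations are decidable in polynomial time; for $\leadsto$, use (F1). Extensions of winning prefixes win, so we consider only prefixes made of whole blocks.

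A step $b\triangleright b'$ is *calm* if both blocks are ordinary and no coordinate changes its strongly connected component along $bb'$. Each coordinate changes component fewer than $|V|$ times, and each change affects at most two steps. So every walk of blocks of $\mathcal T^n$ or $\mathcal T^m$ has at most $D=2q|V|+1$ steps that are not calm.

**Non-Branching Systems.** Every component that contains a closed walk is a simple cycle whose length divides $P$. Hence a calm step repeats its block, and a winning prefix consists of at most $D+1$ runs of equal blocks.

Shorten every run of more than $D+2$ blocks to $D+2$ blocks. A reply to the result has a calm step $h\triangleright h$ within each shortened run. Repeating these steps would give a reply to the original prefix. So the shortened prefix wins, and it has $O(q^2)$ blocks. Guessing it and refuting all replies is a $\Sigma_2^p$ procedure.

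**Systems with $\Delta(\mathcal T)=\{1\}$.** Both conditions of Lemma 2 hold. Let $u\in L_{i_0}$ and $v\in L_{i_0+1}$. Walk forwards from $u$ to $L_0$ and backwards from $v$ to $L_0$, and join the two walks by Lemma 2(b). This shows $u\to^{P+1}v$. The same argument shows that $u$ and $v$ are cyclic. Hence $u\to v$.

So every ordinary block can follow every block, and a prefix wins iff one of its blocks has no match. Two blocks suffice, and the problem is in $\Sigma_2^p$.

**Systems without Gaps.** Call $b$ *stable* if $b\triangleright b$. A stable block consists of cyclic tuples. For stable blocks, write $b\approx b'$ if $b\triangleright b'\triangleright b$. We need two facts.

**(S1)** *If $b,b'$ are stable and $b\leadsto b'$, then $b\triangleright b'$.*

Indeed, the last tuple of $b$ reaches the first tuple of $b'$ by a walk of length congruent to $1$ modulo $P$, and $i_0$ is a shortcut phase. In particular, $\approx$ is an equivalence relation on stable blocks.

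**(S2)** *If $b\triangleright b'$ is calm, then $b$ and $b'$ are stable and $b\approx b'$.*

To see this, fix a coordinate. Let $u$ be the last location of $b$ or $b'$, and $v$ the first location of $b$ or $b'$. Both are cyclic and lie in one component. Either $u\to v$ is the given step, or $bb'$ contains a walk from $v$ to $u$ of length $\ell\equiv-1\pmod P$. In the second case, take any walk from $u$ to $v$, of length $\ell'$, followed by $P-1$ rounds of the resulting closed walk. The total length is $\ell'+(P-1)(\ell+\ell')\equiv1\pmod P$. So $u\to v$ by the shortcut property.

A *schema* is a prefix $g_0\triangleright\dots\triangleright g_N$ in which some steps with $g_t\approx g_{t+1}$ are marked. A stable block $f$ of $\mathcal T^m$ *covers* $g$ if every $g'\approx g$ matches some $h\approx f$. A *weak reply* is a sequence of blocks $h_t$ matching $g_t$ such that:

- $h_t\triangleright h_{t+1}$ at unmarked steps, and
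- $h_t\leadsto f_t\leadsto h_{t+1}$ at marked steps, for some $f_t$ that covers $g_t$.

We claim that $\mathcal T\models\varphi$ iff some schema with at most $(D+1)(2D+4)$ blocks has no weak reply.

Suppose that such a schema exists. At every marked step, insert $D+1$ copies of a list of all blocks equivalent to $g_t$. This gives a prefix of length $2^{O(q)}$. Assume that it has a reply. At each marked step there is a copy of the list such that all steps of the reply that enter a block of this copy are calm. By (S2), the reply's blocks on that copy are equivalent, so each of them covers $g_t$. Deleting the inserted positions gives a weak reply, a contradiction. So the prefix wins.

Conversely, split a winning prefix at its non-calm steps into at most $D+1$ runs. By (S2), each run with at least two blocks lies in one class. From each run with more than $2D+4$ blocks, keep only the first $D+2$ and the last $D+2$, and mark the step between them.

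Assume that this schema has a weak reply, and consider a shortened run. The weak reply has a calm step in each kept half. So it has a stable block $h$ in the first half and a stable block $h'$ in the second, with $h\leadsto f\leadsto h'$ for a covering block $f$. At all positions of the original prefix strictly between $h$ and $h'$, use matching blocks equivalent to $f$. By (S1), the result is a walk. Doing this in every shortened run gives a reply to the winning prefix, a contradiction.

The claim has the following form: there is a schema such that, for all $(h_t,f_t)_t$, there are $t$ and $g'$ such that, for all $h$, a polynomial-time condition holds. So $\mathrm{MC}(\mathcal T)\in\Sigma_4^p$. ∎

### B.2 Proof of Theorem 5

Let $u_0\ne u_1$ be locations. The planner *displays* a bit vector $c$ if a designated list of its copies is at

$$(u_0,u_1,u_{c_1},u_{1-c_1},u_{c_2},u_{1-c_2},\dots).$$

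We use the following observation.

**(★)** *For every function $f$ on bit vectors and every prefix, the environment has a walk from its initial tuple that is at $(u_{f(c)_j})_j$ whenever the planner displays $c$.*

At the first display, both $u_0$ and $u_1$ are reachable. Between two displays, the first two copies provide walks from $u_0$ to $u_0$ and from $u_1$ to $u_1$. These suffice if the displayed vectors are equal. If they differ, a changed bit also provides walks from $u_0$ to $u_1$ and from $u_1$ to $u_0$. This proves (★).

**$\Sigma_2^p$-Hardness.** As there are two paths, some $R_t$ contains distinct locations $u_0,u_1$. Given $\exists c\,\forall d.\,\chi$, let $\theta$ say: if the planner displays $c$, then the environment is at $(u_{d_j})_j$ for some $d$ with $\neg\chi(c,d)$. If the QBF is true, the planner wins by displaying a witness at time $t$. Otherwise, (★) gives a reply to every prefix.

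**$\Sigma_4^p$-Hardness.** Now let $u_0,u_1$ be the successors of the branching location $z$. Let $\alpha,\beta$ be periodic in-phase walks traversing cycles $A,B$ with $\mathrm{dist}(A,B)=\infty$. Put

$$K_0=\{(\alpha(t),\beta(t)):t\in\mathbb Z\},\qquad K_1=\{(\beta(t),\alpha(t)):t\in\mathbb Z\}.$$

These cycles are disjoint, and neither can reach the other.

Consider $\exists a\,\forall b\,\exists c\,\forall d.\,\chi$. The planner *presents* $(a,c)$ if it has two reference tuples in $K_0$ and $K_1$, has a $j$th further tuple in $K_{a_j}$ for each $j$, and displays $c$ on its remaining copies. Let $\theta$ say: if the planner presents $(a,c)$, then the environment has tuples in $K_{b_j}$ and copies at $u_{d_j}$, for some $b,d$ with $\neg\chi(a,b,c,d)$. In every prefix and reply, $a$ and $b$ are the same at all presentations.

If the QBF is true, the planner keeps a witness $a$ and presents all $c$, one after another, at large times congruent to $j_0$ modulo $P$. One of these refutes the environment's $b$.

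If the QBF is false, take any prefix. If it presents nothing, every walk of the environment is a reply. Otherwise, let $a$ be the presented vector, and choose $b$ such that every presented $c$ has some $d$ with $\neg\chi(a,b,c,d)$. The environment copies the planner's reference tuples to realize $b$, and realizes $d$ by (★). This is a reply.

Finally, take $\forall b\,\exists c.\,b=c$ with $e$-bit vectors. The same reply works against every prefix that omits some $c$. So winning prefixes exist and have length at least $2^e$, while $q=O(e)$. ∎

## C Proofs for Section 6

### C.1 Proof of Lemma 6

Fix a deterministic one-tape machine that uses exponential space and has no transitions from its accepting state. Fix an input. For a machine state $\mu$, a cell $j$ written in binary, and a symbol $a$, we use letters $\mathrm{rd}(\mu,j,a)$ and $\mathrm{wr}(\mu,j,a)$. The latter exists only if there is a transition for $(\mu,a)$. The *successors* of letters are as follows.

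- $\vdash$ is followed by any $\mathrm{rd}(\mu_0,0,a)$, where $\mu_0$ is initial.
- $\mathrm{rd}(\mu,j,a)$ is followed by $\dashv$ if $\mu$ is accepting, and otherwise by $\mathrm{wr}(\mu,j,a)$ if that letter exists.
- $\mathrm{wr}(\mu,j,a)$ is followed by any $\mathrm{rd}(\mu',j',a')$, where $\mu'$ and $j'$ are the next state and cell.

There are two kinds of patterns.

1. For every letter $\gamma$, take $U=M=\{\gamma\}$. Let $W$ contain all of $\Gamma$ except $\gamma$ and its successors.
2. For every cell $j$ and symbol $b$, let $U$ contain the letters $\mathrm{wr}(\mu,j,a)$ whose transition writes $b$. It also contains $\vdash$ if $j$ initially holds $b$. Let $M$ consist of $U$ and all letters other than $\vdash$ and the letters $\mathrm{wr}(\cdot,j,\cdot)$. Let $W$ contain the letters $\mathrm{rd}(\cdot,j,a)$ with $a\ne b$.

Unused indices get empty sets. The requirements of Definition 2 hold, and the defining formulas have polynomial size. The width is linear in the length of a cell address.

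An accepting run spells a valid word. Conversely, patterns of the first kind force a valid word to follow the successor relation, up to repetitions. Consider a read of cell $j$ and the latest earlier letter that is $\vdash$ or a write to $j$. A pattern of the second kind forces the read to return the current content of $j$. So a valid word spells an accepting run.

For the length bound, use a machine that, on inputs of length $e$, marks $2^e$ cells, counts through all their binary contents, and accepts. ∎

### C.2 Spelling a Valid Word

A prefix *spells* $\gamma_1\cdots\gamma_\ell$ with *spacing* $p'$ if some time interval has the following properties. It contains no $\mathsf{off}$, and its consecutive checks are exactly $p'$ steps apart. These checks split into $\ell$ consecutive stretches. The $j$th stretch uses only $\mathsf{blank}$, $\mathsf{near}(\gamma_j)$ and $\mathsf{at}(\gamma_j)$, and uses the last at least once.

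**Lemma 9.** *Suppose that no walk of $p'$ edges inside the domain takes a switch from value $0$ to value $1$. Then every prefix that spells a valid word with spacing $p'$ wins.*

*Proof.* Assume that there is a reply. None of its switches goes from $0$ to $1$ between consecutive checks of the interval. Let $t_0$ be a check $\mathsf{at}(\vdash)$ in the first stretch. By rule 5, the stage is at most 2 at $t_0$ and at least 3 at some later check. Let $t_2$ be the first check after $t_0$ with stage at least 3. As $g_2$ was $0$ at the previous check, the stage at $t_2$ is 3.

If some check in $[t_0,t_2)$ has stage at most 1, let $t_1$ be the last one. Since $g_1$ is $1$ at the next check, the stage at $t_1$ is 1. Otherwise put $t_1=t_0$, where the stage is then 2. All checks strictly between $t_1$ and $t_2$ have stage 2.

The register holds a value at all checks in $[t_1,t_2]$. This value $i$ is constant, because a change would take some switch from $0$ to $1$. Let $t_1$ and $t_2$ lie in stretches $j_1$ and $j_2$. Rule 3 gives $\gamma_{j_2}\in W_i$. We also have $\gamma_{j_1}\in U_i$: by rule 3 if the stage at $t_1$ is 1, and by rule 4 and Definition 2 otherwise.

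Since $U_i\cap W_i=\emptyset$, we have $j_1<j_2$. By rule 4, the letters of all stretches in between lie in $M_i$. So the word is not valid, a contradiction. ∎

### C.3 Theorem 7 for Recurrent Gaps

By (F1), $u\to^Pv$ for all $u,v$ in the same class $S_c$. Suppose that the parts of a switch lie in $S_{c(t)}$ at time $t$, where $c(t+1)=c(t)+1$. The switch can *rest* at value $b$ by following $Z_b(c(t))$. It can *move* from one resting value to the other in $P$ steps, taking arbitrary values on the way. Its parts stay in $S_{c(t)}$ throughout.

**Completeness.** Since $S$ is reachable, the planner can bring all its switches to rest at $0$ in a common class. For each letter of a valid word, it first sets the letter switches. It then moves the depth switches to $1$ one at a time from left to right, and back to $0$ from right to left. All these tuples are readable. The prefix spells the word with spacing 1, so it wins by Lemma 9.

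**Soundness.** Suppose that there is no valid word of length at most $N$. We construct a reply to an arbitrary prefix of length $N$. If no time is readable, any walk will do. Otherwise, let $t_0$ be the first readable time. Walks between vertices of $S$ stay in $S$. So at every readable time $t$, the planner's parts lie in $S_{c(t)}$, where $c(t)=c(t_0)+t-t_0$.

At time $t_0$, some depth switch has a Boolean value, and its parts list all of $S_{c(t_0)}$. Hence the environment can be at any tuple with parts in this class at time $t_0$.

Two consecutive readable times $t<t'$ form a *cut* if one of the planner's switches has opposite Boolean values at $t$ and $t'$. By (†), the environment can then pass from any tuple with parts in $S_{c(t)}$ to any tuple with parts in $S_{c(t')}$. All signals in between are $\mathsf{off}$. It therefore suffices to reply on each maximal cut-free sequence of readable times separately, starting from resting values of our choice.

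Fix such a sequence. Consecutive depths differ by at most one, and the letter is constant while the depth is positive. A *visit* is a maximal run of readable times of positive depth that reaches depth $H$. Its *arrival* and *departure* are its first and last times at depth $H$.

The depth falls to $0$ between any two visits. Thus, if a visit with letter $\gamma$ is followed by another visit, the $2P$ times after its departure signal only $\mathsf{near}(\gamma)$ or $\mathsf{off}$. If it is preceded by another visit, the same holds for the $2P$ times before its arrival. A window after a departure and a window before a later arrival are separated by a time of depth $0$.

Call a visit *special* if its letter is $\vdash$ or $\dashv$. Stage 0 is allowed under every signal except $\mathsf{at}(\dashv)$, and stage 4 under every signal except $\mathsf{at}(\vdash)$. The environment starts in stage 4 if the first special visit has letter $\dashv$, and in stage 0 otherwise. It rests, except between consecutive special visits with different letters.

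Suppose that these letters are $\vdash$ and then $\dashv$. The letters of the visits from the one to the other form a word of length at most $N$. This word is not valid, so it has a factor $\gamma w\gamma'$ with $\gamma\in U_i$, $w\in M_i^*$ and $\gamma'\in W_i$. The environment proceeds as follows.

1. In the first $P$ steps after the departure of $\gamma$, it sets the register to $i$.
2. In the next $P$ steps, it moves $g_1$ to $1$.
3. In the last $P$ steps before the arrival of $\gamma'$, it moves $g_2$ to $1$.

While $g_1$ moves, the stage is 0, 1 or 2, all of which $\mathsf{near}(\gamma)$ allows. While $g_2$ moves, the stage is 2, 3 or 4, all of which $\mathsf{near}(\gamma')$ allows. In between, the stage is 2, and all $\mathsf{at}$ signals carry letters of $w$. These lie in $M_i$ and differ from $\vdash$ and $\dashv$. From the arrival of $\gamma'$ on, the stage is 4.

If the special letters are $\dashv$ and then $\vdash$, the reversed word has such a factor $\gamma w\gamma'$. After the departure of $\gamma'$, the environment sets the register and then moves $g_2$ to $0$. Before the arrival of $\gamma$, it moves $g_1$ to $0$. The same reasoning shows that all rules hold, and the stage ends at 0. ∎

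### C.4 Theorem 7 for Transient Gaps

We first show that the planner cannot lie about the phase.

**Lemma 10.** *If $C_j\subseteq R_t$, then $t\equiv j\pmod p$.*

*Proof.* The locations in $C_j$ are cyclic, so $C_j\subseteq R_{t+P}=L_t$. By (F2), $L_j\subseteq L_t$. Choose $e\ge0$ with $e\equiv t-j\pmod P$. Repeatedly taking $e$-step successors gives

$$L_j\subseteq L_{j+e}\subseteq\dots\subseteq L_{j+Pe}=L_j.$$

So $L_j=L_{j+e}$. Each set $L_t$ determines the next, and hence $p$ divides $e$. ∎

**Completeness.** Take a valid word. By passing to a suffix, we may assume that $\vdash$ occurs only at its start. From time $P$ on, the clock's copies follow their loops. So the clock shows $C_t$ at time $t$, and this equals $C_{j_0}$ iff $t\equiv j_0\pmod p$.

For $0\le h<P/p$, the $h$th copy of each group is at $z$ at all large times congruent to $j_0-1+hp$ modulo $P$. It then chooses $u_0$ or $u_1$ and returns to $z$ in $P-1$ steps. At each large time $t\equiv j_0\pmod p$, one copy of each group makes such a choice, while the locations of the others are already determined. So the groups can show any letter at these times.

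The guard circulates in $A$ until this mechanism is running, then moves to $B$ and stays there. Let $t$ be the last time congruent to $j_0$ modulo $p$ at which the guard can reach $A$. The groups show the letters of the word at times $t,t+p,t+2p,\dots$. The prefix spells the word with spacing $p$. A walk of $p$ edges inside the domain from $A'$ ends with $\delta\le p$, so Lemma 9 applies.

**Soundness.** Suppose that there is no valid word of length at most $N$, and take a prefix of length $N$. If all signals are $\mathsf{off}$, any walk is a reply. Otherwise, let $t_0$ be the first time with a different signal. By Lemma 10, the clock shows $C_{t_0}$ at that time, so $C_{t_0}\subseteq R_{t_0}$. Hence each switch of the environment can join, at time $t_0$, any in-phase walk that is at a cyclic tuple at that time.

We use three kinds of in-phase walks inside the domain. Walks of the first two kinds circulate in $A'$ or in $B'$, with constant value $0$ or $1$. A walk of the third kind circulates in $A'$, follows a shortest walk inside the domain to $B'$, and circulates there. Its values are $0$, then $*$ at exactly $p$ consecutive times, and then $1$.

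Some shift of this last walk is in phase, and so is every further shift by a multiple of $p$. For every time $t$, we can therefore choose it to have value $*$ at $t$. It then has value $0$ up to time $t-p$ and value $1$ from time $t+p$ on. We call it the *crossing at $t$*. The environment can join it if $t\ge t_0+p$.

By Lemma 10, all checks occur at times congruent to $j_0$ modulo $p$. Once the guard cannot reach $A$, it never can again. So all checks $\mathsf{at}(\vdash)$ precede all other checks. If $\mathsf{at}(\dashv)$ never occurs, the environment stays in stage 0. If $\mathsf{at}(\vdash)$ never occurs, it stays in stage 4.

Otherwise, the letters of the checks up to the first $\dashv$ form a word of length at most $N$ from $\vdash$ to $\dashv$. This word has a factor $\gamma w\gamma'$ with $\gamma\in U_i$, $w\in M_i^*$ and $\gamma'\in W_i$. Let $\gamma$ and $\gamma'$ be sent at times $t_1<t_2$. The register holds $i$ throughout. The switch $g_2$ follows the crossing at $t_2$, which is possible because $t_2\ge t_1+p\ge t_0+p$.

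- If $\gamma\ne{\vdash}$, then an earlier check exists, so $t_1\ge t_0+p$. The switch $g_1$ follows the crossing at $t_1$. The stage at checks is 0 before $t_1$, is 1 at $t_1$, and is 2 strictly between $t_1$ and $t_2$.
- If $\gamma={\vdash}$, the switch $g_1$ has value $1$ throughout. The stage is 2 at all checks before $t_2$. The checks up to $t_1$ carry $\vdash$, which lies in $M_i$ by Definition 2.

In both cases, the stage is 3 at $t_2$ and is 4 at all later checks. No $\mathsf{at}(\dashv)$ occurs before $t_2$. Since $\gamma'\ne{\vdash}$ in both cases, no $\mathsf{at}(\vdash)$ occurs from $t_2$ on. All rules of Definition 3 hold, so we have a reply. ∎
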